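# SINGLE VEHICLE ROUTING WITH UNIFIED LOAD AND STOCHASTIC DEMANDS: WHICH THRESHOLD POLICIES ARE OPTIMAL AND HOW MANY CRITICAL NUMBERS ARE NEEDED

Claude

*Autonomous unpublished manuscript*

A vehicle of capacity $Q$ carries $K$ products in one compartment and serves $N$ customers. Travel costs are metric, and the customers have independent discrete demand vectors, each of total size at most $Q$. For a predefined customer order, Pandelis, Karamatsoukis, and Kyriakidis showed that an optimal policy is given by monotone thresholds, with $\binom{Q+K-1}{K-1}+1$ critical numbers per customer. We strengthen their theorem to an exact characterization of the policies that can be uniquely optimal. We then prove that a threshold policy which compares partial sums of the load with only $O(K4^K/\varepsilon^2)$ critical numbers per customer is within a factor $1+\varepsilon$ of optimal, whatever $Q$, $N$, and the distributions are. If the distances from the depot have a bounded ratio, $O(K4^K/\varepsilon)$ numbers suffice. For policies of this form and $K\ge2$, neither the order $1/\varepsilon$ nor exponential growth in $K$ can be avoided. The threshold structure and the upper bounds extend to the periodic average-cost problem. The threshold structure also extends to the finite-horizon problem without a predefined order.

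## 1. INTRODUCTION

In a vehicle routing problem with stochastic demands, the driver learns what a customer needs only on arrival. The stock may then be insufficient, so it can pay to replenish before a shortage occurs. Florio et al. [2] review the recent literature. For one product and a fixed customer order, it is optimal to replenish when the stock is below a critical number; see Yee and Golden [12] and Yang, Mathur, and Ballou [11].

We study the version, due to Tatarakis and Minis [10], in which $K$ products share one compartment. They obtained a threshold structure for $K=2$. Pandelis, Karamatsoukis, and Kyriakidis [6, Theorem 1] proved the following for every $K$ and every customer $t<N$. With remaining load $z\ge0$, the vehicle should proceed exactly when $z_K\ge s_t(z_1,\dots,z_{K-1})$, where $s_t(\cdot)$ is non-increasing. After a shortage, it should go to the depot twice exactly when the missing quantity exceeds a further number $-s_t$. This theorem gives necessary conditions only, and for fixed $K$ the number of thresholds grows like $Q^{K-1}$. Its authors also asked what happens when the order is not prescribed.

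We improve that theorem in three ways.

1. We find all the constraints on an optimal policy (Theorem 1). The number $s_t$ is determined by the function $s_t(\cdot)$. Every policy that satisfies this relation, monotonicity, and a natural condition on the loads is uniquely optimal in some instance.
2. Our main result is that the dependence on $Q$ disappears if any fixed relative error is allowed. We replace monotonicity of the value function by a quantitative inequality that is uniform in $Q$ and $N$ (Theorem 2). It yields nearly optimal threshold policies with a bounded number of critical numbers (Theorems 3 and 5). Theorem 4 gives lower bounds.
3. We establish the threshold structure when the next customer is chosen dynamically. We also show that, at a given stage, this choice can depend on the load in an arbitrary way (Theorem 6).

Threshold results are also known for separate compartments [8] and for pickup and delivery [7]. Secomandi and Margot [9] partially characterized the optimal policy for one product without a predefined order. More recent work on one product treats correlated demands [2], superadditivity of the restocking cost [5], and approximation ratios of fixed-order policies [13].

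In Theorem 3 we replace monotone functions of one variable by step functions. This device is familiar from Halman et al. [3], and Zhao and Xiao [13] apply it to cumulative demands. It has no general analogue for vector states; see Halman and Nannicini [4]. Theorem 2 is what makes it usable here. We know of no earlier bound independent of $Q$ and $N$ for $K\ge2$.

Section 2 formulates the finite-horizon problem and characterizes its optimal policies. Section 3 bounds the number of critical numbers. Sections 4 and 5 treat the infinite horizon and the free order, and Section 6 concludes.

## 2. THE FINITE-HORIZON PROBLEM

The depot is node $0$, and the customers are served in the order $1,\dots,N$. The travel costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality, and $c_{t0}>0$ for every customer $t$. The letter $J$ always denotes a nonempty subset of $\{1,\dots,K\}$. We write
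$$z(J)=\sum_{i\in J}z_i,\qquad |z|=\sum_{i=1}^K z_i,\qquad \Delta=\{z\in\mathbb Z_+^K:|z|\le Q\},$$
where $Q$ is a positive integer. Vectors are compared componentwise. A set $U\subseteq\Delta$ is *increasing* if $z\in U$ and $z\le z'\in\Delta$ imply $z'\in U$.

The demands $\xi^1,\dots,\xi^N$ are independent random vectors in $\Delta$. The components of one vector may be dependent. On its first visit the vehicle delivers what it can. The state $y$ is its load on arrival minus the demand, and the *shortage* is $u(y)=\sum_i(-y_i)^+$. The decisions are those of [6].

- If $u(y)=0$, the vehicle either proceeds with load $y$, or passes through the depot and leaves it with any load $\theta\in\Delta$.
- If $u(y)>0$, it fetches the missing items from the depot. With *one trip*, it also brings a load $\theta$ with $|\theta|\le Q-u(y)$, completes the service, and proceeds. With *two trips*, it completes the service and passes through the depot again to take any $\theta\in\Delta$.

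We allow loads that leave some space empty. By Theorem 1(i), this does not change the minimum expected cost $f_0$.

Let $L$ be the length of the tour $0,1,\dots,N,0$. We count *extra costs* over this tour. A shortage at $t$ costs $b_t=2c_{t0}$, and passing through the depot after $t$ costs $d_t=c_{t0}+c_{0,t+1}-c_{t,t+1}$, with $d_N=0$. The triangle inequality gives $0\le d_t\le b_t$. Starting from $h_N=0$, the dynamic programming equations are
$$w_t=\min_{\theta\in\Delta}h_t(\theta),\qquad a_t=d_t+w_t,\qquad G_t(u)=\min\Big\{a_t,\min_{\theta\in\Delta,\ |\theta|\le Q-u}h_t(\theta)\Big\},\tag{1}$$
$$v_t(y)=\begin{cases}\min\{h_t(y),a_t\},&u(y)=0,\\ b_t+G_t(u(y)),&u(y)>0,\end{cases}\tag{2}$$
$$h_{t-1}(z)=E\,v_t(z-\xi^t),\qquad z\in\Delta.\tag{3}$$
Thus $v_t$ is the minimum expected extra cost from customer $t$ on, and $f_0=L+w_0$. The function $G_t$ is non-decreasing, with $G_t(0)=w_t$. For $z\in\Delta$ and $u(y)>0$,
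$$w_t\le v_t(z)\le a_t\le b_t+w_t\le v_t(y)\le b_t+a_t.\tag{4}$$

Suppose that a decision in state $y$ has extra cost $c$ and sends the vehicle to customer $t+1$ with load $\theta_t$. Its *loss* is $c+h_t(\theta_t)-v_t(y)\ge0$. The usual telescoping argument gives, for every policy and every bounded stopping time $\rho>j$,
$$E\big[\text{extra cost at }j+1,\dots,\rho\big]+E\,h_\rho(\theta_\rho)=h_j(\theta_j)+E\big[\text{sum of losses at }j+1,\dots,\rho\big].\tag{5}$$

We call a policy *regular* if it starts with a full vehicle and has the following form at each customer $t<N$. There are a nonempty increasing set $U_t$ and loads $\theta_t(q)\in U_t$ with $|\theta_t(q)|=q$, for $q_t\le q\le Q$, where
$$q_t=\min_{z\in U_t}|z|.$$
Without a shortage, the vehicle proceeds if its load is in $U_t$, and otherwise restocks to $\theta_t(Q)$. With a shortage $u\le Q-q_t$, it makes one trip and continues with $\theta_t(Q-u)$. With a larger shortage, it makes two trips and continues with $\theta_t(Q)$.

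**THEOREM 1:**

(i) *Every instance has a regular optimal policy. In the notation of [6], its critical numbers satisfy*
$$s_t=\min_{z_1,\dots,z_{K-1}}\{z_1+\dots+z_{K-1}+s_t(z_1,\dots,z_{K-1})\}-Q.\tag{6}$$

(ii) *For all $N,K,Q$ and every regular policy, there is an instance with all $c_{t0}=1$ in which this policy prescribes the unique optimal initial load and the unique optimal decision in every state of customers $1,\dots,N-1$.*

**PROOF:** (i) We first recall the monotonicity argument of [6]. If $h_t$ is non-increasing, then so is $v_t$, by (2), (4), and the monotonicity of $G_t$. Then $h_{t-1}$ is non-increasing by (3).

Hence $U_t=\{z:h_t(z)\le a_t\}$ is increasing. It is nonempty because $w_t\le a_t$. One trip is optimal exactly when some $\theta\in U_t$ has $|\theta|\le Q-u$, that is, when $u\le Q-q_t$. This is (6). By monotonicity, the minimum of $h_t$ over $|\theta|\le q$ is attained at a load of total $q$, and this load lies in $U_t$ if $q\ge q_t$.

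(ii) Let $n$ be the number of elements of $\Delta$. For $1\le t<N$, list them as $z^1,\dots,z^n$ in the following way. First list $\Delta\setminus U_t$ by increasing total. Then list $U_t$ by increasing total, placing $\theta_t(q)$ last among its loads of total $q$. For $t=0$, list $\Delta$ by increasing total, with the initial load last. Since $U_t$ is increasing, $z^k\le z^r$ implies $k\le r$.

Put $\lambda_t=4^{-(n+1)(t+1)}$. Let $\xi^{t+1}$ give mass $\lambda_t4^r$ to $z^r$ for each $r$, and add the remaining mass to $0$. Then $\Pr(\xi^{t+1}\le z)$ is a constant plus $\lambda_t\Phi_t(z)$, where
$$\Phi_t(z^r)=\sum_{k:\,z^k\le z^r}4^k\in\big[4^r,\tfrac43 4^r\big).$$

We set all $b_t=2$ and choose the $d_t$ backwards. Assume that $d_{t+1}\le\lambda_t$, which holds for $t=N-1$. By (3) and (4),
$$h_t(z)=\text{constant}-2\lambda_t\Phi_t(z)+\text{a term in }[0,\lambda_t].$$
So $h_t$ strictly decreases along the list, and its total decrease is less than $4^{n+1}\lambda_t=\lambda_{t-1}$. For $t\ge1$ we can therefore choose $d_t\in(0,\lambda_{t-1}]$ such that $h_t<a_t$ on $U_t$ and $h_t>a_t$ elsewhere.

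For $q\ge q_t$, the load $\theta_t(q)$ is the last listed load of total at most $q$, so it is the unique minimizer of $h_t$ among these loads. The same argument applies to the initial load. Finally, put $c_{t,t+1}=2-d_t$, and let all other costs between customers be $2$. All costs between distinct nodes lie in $[1,2]$, so the triangle inequality holds. ■

*Remark 1:* Every nonempty set of full loads is increasing. Hence at least $2^M-1$ sets $U_t$ occur in uniquely optimal policies, where $M=\binom{Q+K-1}{K-1}$. An exact description of the optimal decisions at one customer needs at least $M-1$ bits in the worst case.

*Example 1:* Table 1 of [6] has $K=2$ and $Q=6$. For customer 6 and cost matrix $C$, it lists $s_6(0),\dots,s_6(6)$ as $7,6,3,2,2,2,1$. Formula (6) gives $s_6=-1$, as reported there. The formula agrees with 17 of the 18 cases in that table. In the remaining case, customer 1 with matrix $C$, the same seven numbers are printed with $s_1=-2$, so that row must contain an error.

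## 3. THE NUMBER OF CRITICAL NUMBERS

Lemma 1 and Theorem 2 use only (1)–(3), the independence of the demands, and $0\le d_t\le b_t$. Fix customers $j<\ell$, and put
$$B=\max_{j\le t\le\ell}b_t,\qquad S_t=\xi^{j+1}+\dots+\xi^t,\qquad \rho=\min\{t>j:|S_t|>Q\text{ or }t=\ell\},$$
with $S_j=0$. We write $E_t$ for expectation given $\xi^{j+1},\dots,\xi^t$.

**LEMMA 1:** *For $j<t\le\ell$,*
$$0\le E\,G_t(|\xi^t|)-w_t\le w_{t-1}-w_t.\tag{7}$$
*Moreover,*
$$w_j-E\,w_\rho\le2KB.\tag{8}$$

**PROOF:** For every $\theta\in\Delta$ we have $v_t(\theta-\xi^t)\ge G_t(|\xi^t|)$. If $\theta\ge\xi^t$, this holds because $|\theta-\xi^t|\le Q-|\xi^t|$. Otherwise it follows from (4). Taking expectations and minimizing over $\theta$ gives (7).

For (8), leave customer $j$ with $\lfloor Q/K\rfloor$ units of each product. Before $\rho$, proceed whenever there is no shortage, and otherwise make two trips and restore this load. At $\rho$, complete the service and restock to a minimizer of $h_\rho$.

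Each shortage requires a total demand greater than $Q/K$ since the previous loading. As $|S_{\rho-1}|\le Q$, at most $K-1$ shortages occur before $\rho$. Each of them has extra cost at most $2B$, and so does the decision at $\rho$. Now apply (5). ■

The next theorem controls the $K$-dimensional value function by functions of one variable. For $\ell=N$ its last term vanishes, and the choice $z'\ge z$ recovers the monotonicity on $\Delta$ proved in [6].

**THEOREM 2:** *There are non-decreasing functions $g_J:\{0,\dots,Q\}\to[0,5KB]$ such that, for all $z,z'\in\Delta$,*
$$v_j(z')-v_j(z)\le\sum_J\big[g_J(z(J))-g_J(z'(J))\big]^++d_\ell\Pr(|S_\ell|\le Q).\tag{9}$$

**PROOF:** A change of load can affect both the time of the next shortage and its size. We bound the first effect by one-product stopping problems, and the second by (7).

*Step 1: One-product problems.* For each product $i$ and $x\in\{0,\dots,Q\}$, define random variables backwards from $t=\ell$ to $t=j$:
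$$\varphi_t^i(x)=\begin{cases}b_t+w_t,&\text{if }S_{t,i}>x\text{ or }|S_t|>Q,\\ w_\ell,&\text{otherwise, if }t=\ell,\\ \min\{a_t,\psi_t^i(x)\},&\text{otherwise, if }t<\ell,\end{cases}$$
where $\psi_t^i(x)=E_t\varphi_{t+1}^i(x)$. They have the following properties.

(a) $\varphi_t^i(x)$ is non-increasing in $x$ and at most $b_t+w_t$.

(b) On $\{t\le\rho\}$, we have $\varphi_t^i(x)\ge E_tw_\rho$.

(c) If $z\in\Delta$, and $t=j$ or $S_{t-1}\le z$, then $\varphi_t^i(z_i)\le v_t(z-S_t)$.

All three follow by backward induction. Property (a) uses only $w_t\le a_t\le b_t+w_t$. For (b), if $t=\rho$, one of the first two cases applies and the value is at least $w_t$. If $t<\rho$, use the induction hypothesis and $b_t+w_t\ge a_t\ge w_t\ge w_\rho$, where the last inequality comes from (7).

For (c), if $S_t\not\le z$, use (a) and (4). If $S_t\le z$ and $t=\ell$, use (4). If $S_t\le z$ and $t<\ell$, the induction hypothesis and independence give
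$$\psi_t^i(z_i)\le h_t(z-S_t),\tag{10}$$
and (c) follows on taking the minimum with $a_t$.

*Step 2: Comparison of two loads.* Fix $z,z'\in\Delta$. Let $I=\{i:z_i'<z_i\}$, $u_t=u(z-S_t)$, and $u_t'=u(z'-S_t)$. Put $X_j=0$ and, for $t>j$,
$$X_t=\mathbf 1\{t\le\rho\}\sum_{k=1}^{|\xi^t|}\big[G_t(k)-G_t(k-1)\big]\mathbf 1\{u_t<k\le u_t'\}.$$
Let $Y_t=\sum_{s=t}^{\ell}X_s+d_\ell\mathbf 1\{|S_\ell|\le Q\}$. We claim that
$$v_t(z'-S_t)-v_t(z-S_t)\le\sum_{i\in I}\big[\varphi_t^i(z_i')-\varphi_t^i(z_i)\big]+E_tY_t\tag{11}$$
whenever $t=j$, or $S_{t-1}\le z$ and $S_{t-1}\le z'$.

All terms on the right are nonnegative. If $t>j$, the stated condition implies $t\le\rho$ and $u_t,u_t'\le|\xi^t|$. Hence $X_t=[G_t(u_t')-G_t(u_t)]^+$. We use backward induction and distinguish four cases.

*Case 1: $u_t>0$ and $u_t'=0$.* The left side of (11) is nonpositive by (4).

*Case 2: $u_t>0$ and $u_t'>0$.* The left side equals $G_t(u_t')-G_t(u_t)\le X_t$.

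*Case 3: $u_t=0$ and $u_t'>0$.* Some $i$ satisfies $z_i'<S_{t,i}\le z_i$. Then $i\in I$ and $\varphi_t^i(z_i')=b_t+w_t$. The left side equals $b_t+w_t+X_t-v_t(z-S_t)$. By (c), this is at most $\varphi_t^i(z_i')-\varphi_t^i(z_i)+X_t$.

*Case 4: $u_t=u_t'=0$.* If $t=\ell$, then $|S_\ell|\le Q$, and the left side is at most $d_\ell$ by (4). If $t<\ell$, put $\delta_i=\psi_t^i(z_i')-\psi_t^i(z_i)\ge0$ for $i\in I$. The induction hypothesis gives
$$h_t(z'-S_t)\le h_t(z-S_t)+\sum_{i\in I}\delta_i+E_tY_{t+1}.$$
We use the identity
$$\min\{a,x+\delta\}-\min\{a,x\}=\min\{\delta,(a-x)^+\},\qquad\delta\ge0.\tag{12}$$
With $D=(a_t-h_t(z-S_t))^+$, it shows that the left side of (11) is at most
$$\min\Big\{\sum_{i\in I}\delta_i+E_tY_{t+1},\,D\Big\}\le\sum_{i\in I}\min\{\delta_i,D\}+E_tY_{t+1}.$$
By (10), $D\le(a_t-\psi_t^i(z_i))^+$. A second use of (12) gives $\min\{\delta_i,D\}\le\varphi_t^i(z_i')-\varphi_t^i(z_i)$. This proves (11).

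*Step 3: The functions $g_J$.* Define the non-decreasing functions
$$\gamma_J(x)=E\sum_{t=j+1}^{\rho}\sum_{k=1}^{|\xi^t|}\big[G_t(k)-G_t(k-1)\big]\mathbf 1\{S_t(J)-k<x\}.$$
They do not depend on $z$ or $z'$. If $u_t<k\le u_t'$, the set $J=\{i:S_{t,i}>z_i'\}$ is nonempty and satisfies $z'(J)\le S_t(J)-k<z(J)$. Therefore
$$E\sum_{t=j}^{\ell}X_t\le\sum_J\big[\gamma_J(z(J))-\gamma_J(z'(J))\big]^+.\tag{13}$$
The event $\{t\le\rho\}$ is independent of $\xi^t$, so Lemma 1 gives
$$0\le\gamma_J\le\sum_{t=j+1}^{\ell}\Pr(t\le\rho)(w_{t-1}-w_t)=w_j-Ew_\rho\le2KB.$$
Each function $a_j-\varphi_j^i$ is deterministic, nonnegative, and non-decreasing. By (b) and (8), it is at most $d_j+2KB\le3KB$.

Set $g_{\{i\}}=\gamma_{\{i\}}+a_j-\varphi_j^i$, and set $g_J=\gamma_J$ for all other $J$. Then (9) follows from (13) and from (11) with $t=j$. ■

A *test* is an inequality $z(J)\ge r$, and $r$ is its critical number. We say that a policy has *size at most $m$* if the following hold at every customer.

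- The loads with which the vehicle proceeds when there is no shortage form an increasing set. Membership in this set is determined by the outcomes of at most $m$ fixed tests.
- The vehicle makes two trips exactly when the shortage exceeds one further critical number.
- Apart from owed items, the load taken at the depot is one of at most $m$ fixed vectors.

Since $m$ hyperplanes divide $\mathbb R^K$ into at most $(m+1)^K$ regions, the decision to proceed is read from a table with at most that many entries. Let $c_{\max}$ and $c_{\min}$ be the largest and the smallest of the costs $c_{t0}$.

**THEOREM 3:** *Let $0<\varepsilon\le1$. Every instance has a policy with expected cost at most $(1+\varepsilon)f_0$ and size at most*
$$m=\frac{60K4^K\Lambda}{\varepsilon},\qquad\text{where }\Lambda=\min\Big\{\frac{c_{\max}}{c_{\min}},\frac6\varepsilon\Big\}.\tag{14}$$

**PROOF:** Put $\eta=\varepsilon/6$. We arrange that losses occur only on journeys to the depot. They can then be charged to the cost of those journeys, so the relative error does not grow with $N$.

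*Step 1: Cutting the route.* Start with $\ell=N$. Find the last customer $j<\ell$ for which $c_{j0}<\eta\max_{j<t\le\ell}c_{t0}$. If there is one, mark it, set $\ell=j$, and repeat.

Let $\bar c$ be the maximum that caused $j$ to be marked. Then $d_j\le2\eta\bar c$, while the route from $j$ to the corresponding $\ell$ has length at least $(1-\eta)\bar c$. These parts of the route have no edge in common. Hence
$$D_0:=\sum_{j\text{ marked}}d_j\le\frac{2\eta}{1-\eta}L.\tag{15}$$

Replace $d_j$ by $0$ at the marked customers. This does not increase the optimum. In the rest of the proof, the quantities in (1)–(3) and the losses refer to the modified problem. At a marked customer, our policy completes the service and restocks to a minimizer of $h_j$. This has zero loss and needs no tests. The initial load minimizes $h_0$.

*Step 2: The tests.* Let $j<N$ be unmarked, and let $\ell$ be the next marked customer, or $N$ if there is none. Then $d_\ell=0$ and $B\le2\Lambda c_{j0}$. Take the functions $g_J$ of Theorem 2, and put
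$$\delta=\eta c_{j0},\qquad\sigma=2^{-K}\delta.$$
Use the test $z(J)\ge r$ whenever $\lfloor g_J(r)/\sigma\rfloor>\lfloor g_J(r-1)/\sigma\rfloor$. The number of tests is at most $2^K\cdot5KB/\sigma\le m$.

Write $z'\succeq z$ if $z'$ passes every test that $z$ passes. In that case each term of the sum in (9) is less than $\sigma$. Thus
$$z'\succeq z\quad\Longrightarrow\quad v_j(z')\le v_j(z)+\delta.\tag{16}$$
Let the vehicle proceed on the set
$$U_j'=\{z'\in\Delta: z'\succeq z\text{ for some }z\in\Delta\text{ with }v_j(z)<a_j-\delta\},$$
and let it restock to a minimizer of $h_j$ elsewhere in $\Delta$. This set is increasing and is determined by the tests. On $U_j'$, (16) gives $v_j<a_j$, so proceeding has zero loss. Outside $U_j'$ we have $v_j\ge a_j-\delta$, so restocking has loss at most $\delta$.

*Step 3: Shortages.* For $k=0,\dots,\lceil2/\eta\rceil$, let $\theta^k$ have the smallest total among the loads with $h_j(\theta)\le w_j+k\delta$. There are at most $m$ such vectors. We use $\theta^0$ as the minimizer of $h_j$ throughout.

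If $G_j(u)=a_j$, make two trips and take $\theta^0$. This has zero loss, and it is a threshold rule in $u$. Otherwise put $k=\lceil(G_j(u)-w_j)/\delta\rceil$, which is at most $\lceil2/\eta\rceil$. The load attaining $G_j(u)$ shows that $|\theta^k|\le Q-u$. So one trip with $\theta^k$ is feasible, and its loss is at most $\delta$.

*Step 4: The cost.* Let $C$ be the expected cost of this policy under the true travel costs. A positive loss at $j$ is at most $\eta c_{j0}$, and it occurs only when the vehicle drives from $j$ to the depot. The expected sum of the losses is therefore at most $\eta C$. By (5),
$$C\le f_0+D_0+\eta C.\tag{17}$$
Since $L\le f_0$, (15) implies $D_0\le3\eta f_0/(1-\eta)$. As $\eta\le1/6$,
$$C\le\frac{1+2\eta}{(1-\eta)^2}f_0\le(1+6\eta)f_0=(1+\varepsilon)f_0.\qquad■$$

We now turn to lower bounds.

**THEOREM 4:** *Let $K\ge2$, and let $m$ be a positive integer.*

(i) *There is an instance with $N=2$ and all $c_{t0}=1$ in which every policy of size at most $m$ costs more than $\big(1+\frac1{900m}\big)f_0$.*

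(ii) *There is an instance with $N=3$ and all $c_{t0}=1$ in which a policy of size at most $m$ costs more than $\big(1+\frac1{300}\big)f_0$, unless its tests at customer 1 involve more than $\frac23(2^K-1)$ different sets $J$.*

**PROOF:** Both instances use a full load $\theta^*$ and a random pair of loads $x,x'\le\theta^*$. The demand $\xi^1$ equals $\theta^*$, $\theta^*-x$, or $\theta^*-x'$, with probabilities $\frac12,\frac14,\frac14$. In both instances $d_1\le\frac34$ and $f_0\le6$.

An initial load $\theta\ne\theta^*$ causes a shortage at customer 1 with probability at least $\frac12$. By (4), $h_0(\theta)\ge w_1+1$, whereas $w_0\le h_0(\theta^*)\le w_1+d_1$. Such a load costs at least $\frac14$ more than the optimum, which is enough for both parts.

So assume that the initial load is $\theta^*$. We will have $h_1(x)\le a_1-\alpha$ and $h_1(x')\ge a_1+\alpha$ for some $\alpha>0$. If no test separates $x$ from $x'$, one of them incurs a loss of at least $\alpha$. By (5), the cost exceeds $f_0$ by at least
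$$\frac\alpha4\Pr(\text{no test separates }x\text{ and }x').\tag{18}$$
Below, $\mathbf e_i$ is the $i$th unit vector.

(i) Let $n=2m$, $Q=4n$, and $\theta^*=2n(\mathbf e_1+\mathbf e_2)$. Customer 2 requests product 1 with probability $\frac13$ and product 2 with probability $\frac23$, in a quantity uniform on $\{1,\dots,Q\}$. Then
$$h_1(z)=2-\frac{z_1+2z_2}{6n},\qquad w_1=\frac23.$$
Take $d_1=\frac23+\frac1{12n}$ and $c_{12}=2-d_1$. For $k$ uniform on $\{1,\dots,n\}$, let
$$x=2k\,\mathbf e_1+(2n-k)\mathbf e_2,\qquad x'=x-\mathbf e_1.$$
Then we can take $\alpha=1/(12n)$.

The test $z(J)\ge r$ separates the pair only if $1\in J$ and $x(J)=r$. This happens for at most one $k$. So (18) is at least $1/(192m)$. Since $f_0\le L+a_1=14/3$, the relative excess is at least $1/(896m)$.

(ii) Let $n=6m$ and $Q=3K^2n$. Let every component of $\theta^*$ be $3Kn$. The last two demands are deterministic: every component of $\xi^2$ is $2Kn$, and $\xi^3=(Q-Kn)\mathbf e_1$. Take $c_{12}=c_{13}=\frac32$ and $c_{23}=0$, so that $d_1=\frac12$ and $d_2=2$.

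Then $G_2(u)=0$ for $u\le Kn$, and $G_2(u)=2$ otherwise. No single load covers $\xi^2+\xi^3$. Hence $h_1(z)=2$ if $u(z-\xi^2)\le Kn$, and $h_1(z)=4$ otherwise. It follows that $a_1=\frac52$ and $f_0\le L+a_1=6$.

Choose a nonempty set $I\subseteq\{1,\dots,K\}$ uniformly, and let $i_0=\min I$. Independently, choose $k_1,\dots,k_K$ independent and uniform on $\{1,\dots,n\}$. Put
$$x_i=\begin{cases}2Kn+k_i,&i\notin I,\\ 2Kn-k_i,&i\in I\setminus\{i_0\},\\ Kn+\sum_{l\in I\setminus\{i_0\}}k_l,&i=i_0,\end{cases}\qquad x'=x-\mathbf e_{i_0}.$$
The shortages of $x$ and $x'$ at customer 2 are $Kn$ and $Kn+1$, so we can take $\alpha=\frac12$.

A test separates the pair only if $i_0\in J$ and $x(J)=r$. If $i_0\in J$ and $J\ne I$, then $x(J)$ contains some $k_i$ with coefficient $1$. Given $I$, the equality then has probability at most $1/n$. If the tests involve at most two thirds of the sets $J$, the pair is therefore separated with probability at most $\frac23+\frac mn=\frac56$. So (18) is at least $1/48\ge f_0/288$. ■

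*Remark 2:* For fixed $K\ge2$ and bounded $c_{\max}/c_{\min}$, Theorems 3 and 4(i) show that the size needed in the worst case is $\Theta(1/\varepsilon)$. For fixed $\varepsilon\le1/300$, Theorems 3 and 4(ii) show that it is $2^{\Theta(K)}$. Part (ii) also shows that no bounded number of tests on individual products can replace the tests on partial sums, even for $K=2$.

## 4. THE INFINITE-HORIZON PROBLEM

As in [6], suppose now that the vehicle follows the cycle $1,\dots,N,1,\dots$ forever. The demands at different visits are independent, and each customer's distribution is the same in every cycle. Let $L$ be the length of the cycle, let $d_N=c_{N0}+c_{01}-c_{N1}$, and extend all data periodically in $t$. The criterion is the long-run expected average cost per cycle, and $f^*$ denotes its minimum.

**THEOREM 5:**

(i) *There is an average-cost optimal stationary policy that has the regular form at every customer. In particular, it satisfies (6).*

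(ii) *For $0<\varepsilon\le1$, there is a stationary policy with average cost at most $(1+\varepsilon)f^*$ and size at most the number $m$ in (14).*

**PROOF:** (i) We solve the optimality equations by a fixed-point argument, a standard approach (see Federgruen and Schweitzer [1]). Let $T$ map $h_N$ to $h_0$ through (1)–(3). Consider the non-increasing functions $h$ on $\Delta$ with $h(0)=0$ and $h\ge-2\max_tb_t$. They form a compact convex set. By (4) and the proof of Theorem 1(i), the continuous map $h\mapsto Th-(Th)(0)$ sends this set into itself.

Brouwer's theorem gives a function $h$ and a constant $\mu$ with $Th=h+\mu$. Equations (1)–(3) commute with the addition of constants. So we obtain non-increasing solutions $h_t$ for all $t\ge0$, with $h_{t+N}=h_t-\mu$.

By (5), the expected cost of any policy over $n$ cycles is $n(L+\mu)+O(1)$ plus the expected sum of its losses. Hence $f^*=L+\mu$, and every policy without losses is optimal. The construction in Theorem 1(i) gives such a policy, and it can be chosen to be the same in every cycle.

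(ii) If all demands vanish almost surely, always proceeding is optimal. Otherwise we follow the proof of Theorem 3, with $\eta=\varepsilon/6$ and the following changes.

If $c_{\max}\le c_{\min}/\eta$, mark no customer. Since $\Pr(|S_\ell|\le Q)\to0$, we can choose $\ell$ so large that the last term of (9) is at most $\sigma$. There are only $2^K-1$ sets $J$, so (16) still holds.

If $c_{\max}>c_{\min}/\eta$, shift the labels cyclically so that $c_{N0}=c_{\min}$. Mark $N$, carry out Step 1, and repeat the marks in every cycle. Since $L\ge2(c_{\max}-c_{\min})$, we have $d_N\le2c_{\min}\le\eta L/(1-\eta)$. The marked detours thus cost $D_0\le3\eta L/(1-\eta)$ per cycle.

In both cases, apply part (i) to the modified problem, and use Steps 2 and 3 periodically. Dividing the cost of $n$ cycles by $n$ and letting $n\to\infty$ gives (17) with $f^*$ in place of $f_0$. As $L\le f^*$, Step 4 completes the proof. ■

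## 5. THE PROBLEM WITHOUT A PREDEFINED CUSTOMER ORDER

We return to the finite horizon and let the vehicle choose its next customer. It must still complete each service before beginning another. A *stage* is a pair $x=(j,R)$, where $j$ is the current customer and $R$ is the set of unvisited customers. If $R\ne\emptyset$, the next customer is chosen from a prescribed nonempty set $\Gamma_x\subseteq R$. The choice $\Gamma_x=R$ gives a completely free order.

The minimum expected future cost satisfies $f_{(j,\emptyset)}(y)=c_{j0}+2c_{j0}\mathbf 1\{u(y)>0\}$. For $R\ne\emptyset$, put
$$W_{x,k}(z)=Ef_{(k,R\setminus\{k\})}(z-\xi^k),$$
$$H_x(z)=\min_{k\in\Gamma_x}\{c_{jk}+W_{x,k}(z)\},\qquad A_x=c_{j0}+\min_{k\in\Gamma_x,\ \theta\in\Delta}\{c_{0k}+W_{x,k}(\theta)\}.$$
Then
$$f_x(y)=\begin{cases}\min\{H_x(y),A_x\},&u(y)=0,\\ 2c_{j0}+\min\big\{A_x,\ \min_{\theta\in\Delta,\,|\theta|\le Q-u(y)}H_x(\theta)\big\},&u(y)>0.\end{cases}\tag{19}$$

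**THEOREM 6:** *Let $x=(j,R)$ be a stage with $R\ne\emptyset$.*

(i) *The set $U_x$ of loads with which it is optimal to drive directly to some customer is nonempty and increasing. After a shortage $u$, one trip is optimal if and only if $u\le Q-\min_{z\in U_x}|z|$.*

(ii) *Conversely, let $U\subseteq\Delta$ be nonempty and increasing, and let $\kappa:U\to\Gamma_x$ be any map. There is an instance in which $U_x=U$ and, for each $z\in U$, the unique optimal decision is to drive directly to $\kappa(z)$.*

**PROOF:** (i) We show by induction on the size of $R$ that $f_x$ is non-increasing. This is clear for $R=\emptyset$. The induction hypothesis makes $H_x$ non-increasing, so each line of (19) is non-increasing in $y$. Since $c_{0k}\le c_{j0}+c_{jk}$, we have $A_x\le2c_{j0}+H_x(\theta)$ for every $\theta$. Thus the second line of (19) is at least $A_x$, while the first is at most $A_x$. This completes the induction.

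It follows that $U_x=\{z:H_x(z)\le A_x\}$ is increasing. It contains any load attaining $A_x$, because $c_{jk}\le c_{j0}+c_{0k}$. By (19), one trip is optimal exactly when $U_x$ contains a load of total at most $Q-u$.

(ii) List $\Delta\setminus U$ and then $U$, each by increasing total, as $z^1,\dots,z^n$. Let $U=\{z^r:r>p\}$. For $k\in R$, put $\omega_{kr}=2$ if $r>p$ and $\kappa(z^r)=k$, and put $\omega_{kr}=1$ otherwise.

For a small $\lambda>0$, let $\xi^k$ give mass $\lambda\omega_{kr}4^r$ to $z^r$, and add the remaining mass to $0$. Then $F_k(z)=\Pr(\xi^k\le z)$ is a constant plus $\lambda\Phi_k(z)$, where
$$\Phi_k(z^r)=\sum_{s:\,z^s\le z^r}\omega_{ks}4^s\in\big[\omega_{kr}4^r,(\omega_{kr}+\tfrac23)4^r\big).\tag{20}$$
In particular, $F_k$ is largest at $z^n$. Let all costs to the depot be $1$. For $k\in\Gamma_x$, let
$$c_{jk}=2-2\lambda\big(\Phi_k(z^n)-3\cdot4^p\big),$$
and let all other costs between customers be $2$. For small $\lambda$, all these costs lie in $[1,2]$, so they are metric.

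At later stages, passing through the depot has no extra cost. Each later customer $l$ therefore contributes $4-2F_l(z^n)$ to the expected cost, in whatever order the customers are served. That is,
$$W_{x,k}(z)=1+2(1-F_k(z))+\sum_{l\in R\setminus\{k\}}\big(4-2F_l(z^n)\big).$$
It follows that
$$c_{jk}+W_{x,k}(z)-A_x=2\lambda\big(3\cdot4^p-\Phi_k(z)\big).$$
By (20), this is positive for every $k\in\Gamma_x$ when $z\notin U$. When $z\in U$, it is negative and is minimized only by $k=\kappa(z)$. ■

*Remark 3:* Part (i) says that all three assertions of [6, Theorem 1], together with (6), hold at every stage. Part (ii) says that, at a single stage, no further restriction holds in general, either on the thresholds or on the choice of the customer to whom the vehicle drives directly.

## 6. CONCLUSIONS

For a predefined order and a finite horizon, the policies that can be uniquely optimal are exactly the regular ones, and their description grows with the capacity. Nevertheless, a number of critical numbers depending only on $K$ and $\varepsilon$ gives a cost within a factor $1+\varepsilon$ of the minimum. This holds for both the total cost and the average cost. The threshold structure itself persists when the order is chosen dynamically.

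The construction in Theorem 3 uses the exact value functions, so it reduces the size of the policy and not the time needed to compute it. When $c_{\max}/c_{\min}$ is unbounded, a gap remains between the orders $1/\varepsilon$ and $1/\varepsilon^2$. It is also open whether Theorem 3 has an analogue without a predefined order.
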